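# Almost Quadratic Counterexamples for the Ranges of Structured Subsequential Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured class of subsequential functions is obtained by fixing the states and transitions of a transducer and letting its output strings vary. Every such class can be learned from input–output pairs with linear data. We ask how much of this efficiency remains when only outputs are observed, so that only the range of a function is visible.

Consider two transducers with at most m transitions each, the first of size n. We prove that if the first range is not contained in the second, some string of length at most Cn²(log n)^C shows this, where C depends only on m. No exponent below 2 works for all m. We deduce that inclusion of ranges is fixed-parameter tractable in m, and that equivalence of regular expressions is fixed-parameter tractable in the number of unions and stars. Learning behaves differently: in the worst case over structures, identifying the range from positive data requires and admits characteristic samples of size n^{Θ(m)}.

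**Keywords:** transduction, range, language inclusion, identification with polynomial bounds

## 1. Introduction

Jardine, Chandlee, Eyraud and Heinz [2014] showed that a subsequential function is easy to learn once its finite-state structure is known. Their algorithm SOSFIA needs linear data, and the structure affects only the constant factor. In particular, two functions with the same structure can be told apart by an example of linear size.

These examples are pairs. In the motivating application, phonology, the input of a pair is an underlying form, which nobody hears. A listener observes the *range* of the function. How long can the shortest string that separates two ranges be, and how much data is needed to learn a range? Do the degrees of these bounds remain independent of the structure?

Erasing the inputs leaves a nondeterministic automaton with a fixed number m of string-labelled transitions. Determinizing it does not give bounds of fixed degree. For example, r parallel loops of distinct prime lengths close to n/r use O(r) transitions, while their minimal deterministic automaton has about (n/r)^r states. We obtain three answers by other means.

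1. A shortest counterexample to an inclusion has length n^{2+o(1)} for every fixed m. Here n is the size of the *first* automaton only. The exponent 2 is the best one valid for all m (Theorem 7, Proposition 12).
2. Inclusion is decidable in time f(m) times a polynomial of absolute degree (Theorem 8).
3. The optimal degree of the data bound for learning ranges grows linearly with m (Theorems 11 and 13).

Automata with string labels go back to Eilenberg [1974]. Equivalence of nondeterministic automata and of regular expressions is PSPACE-complete [Stockmeyer and Meyer, 1973]. Stearns and Hunt [1985] give polynomial algorithms under bounded ambiguity, but two loops can already make our automata exponentially ambiguous. Kao, Shallit and Xu [2008] study the star of a finite set of strings and find exponential behavior when the number of strings is unbounded. Bounding only the number of cycles is unlikely to give fixed-parameter tractability, since intersection nonemptiness for k unary deterministic automata is W[1]-hard (see Almagor et al. [2026, §5.2]).

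On the learning side, Shinohara [1990] proved that grammars with a bounded number of productions, even context-sensitive ones, are identifiable in the limit from positive data. This covers our ranges, without polynomial bounds. Our sample construction is a quantitative form of his argument. To our knowledge, the three answers above are new.

§2 and §3 fix notation. §4 bounds the powers in a shortest counterexample, and §5 bounds its length. §6 gives the inclusion test. §7 presents the learning paradigm and the learner, and §8 analyzes the learner. §9 gives examples for the two lower bounds, and §10 concludes.

## 2. Preliminaries

The empty string is λ, and logarithms are to base 2. If w = uv, then u⁻¹w = v. The *positions* of w are 0, …, |w|; they lie between letters. The least period of a nonempty string z is per(z). A nonempty string is *primitive* if it is not a proper power. It is *unbordered* if no nonempty proper prefix is also a suffix. The submonoid of (ℕ,+) generated by g₁, …, g_r is ⟨g₁, …, g_r⟩.

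We use the following known facts. For the first three see Lothaire [1983].

- **(F1)** (Fine and Wilf.) A string with periods π and π′ and length at least π + π′ has period gcd(π, π′). Hence per(vᵗ) = |v| for primitive v and t ≥ 2.
- **(F2)** The lexicographically least conjugate of a primitive string is unbordered.
- **(F3)** (Critical factorization.) Every z with |z| ≥ 2 has a factorization z = z₁z₂ into nonempty strings with this property: for all x and y, any nonempty v that is a suffix of xz₁ and a prefix of z₂y satisfies |v| ≥ per(z).
- **(F4)** (Crittenden and Vanden Eynden [1970].) If at most N residue classes cover 2^N consecutive integers, they cover ℤ.
- **(F5)** (Schur; see Brauer [1942].) The monoid generated by a nonempty G ⊆ {1, …, T} contains every multiple of gcd G that is at least T².

Two observations about an unbordered string p follow directly from the definition.

- **(U1)** Distinct occurrences of p never overlap.
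- **(U2)** A string that is both a prefix of a power of p and a suffix of a power of p belongs to p*.

## 3. Representations of Ranges

### 3.1. Structures and fillings

We use the delimited transducers of Jardine et al. [2014]. These are deterministic on the input. They leave the initial state on a start marker ⋊ and enter the unique final state on an end marker ⋉.

A *structure*, or output-empty transducer, is such a machine without output strings. We assume that every transition lies on an accepting path. A *filling* assigns an output string to each transition. Every filling is equivalent to an onward filling of the same structure [Jardine et al., 2014, Theorem 4]. The ranges of the fillings are therefore exactly the ranges of the functions in their class.

### 3.2. String automata

**Definition 1** A *string automaton* A is a finite directed multigraph with an initial state, a different final state, and a possibly empty string on each transition. Its language L(A) consists of the strings read along paths from the initial to the final state. Its size |A| is the number of states plus the total length of the labels.

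Erasing the inputs of a filling gives a string automaton of the same size for its range. We discard isolated states other than the initial and final ones, so m transitions involve at most 2m + 2 states. A *step* of a path is one traversal of a transition.

**Definition 2** A *point* s of A is either a state, or a transition together with a factorization of its label into nonempty strings pre(s) and post(s). For a state, pre(s) = post(s) = λ.

Points are the states of the automaton obtained by reading labels letter by letter. There are at most |A| of them. Let Reach(x) be the set of points reached from the initial state by reading x. Let Co(y) be the set of points from which reading y can lead to the final state. Then xy is accepted iff Reach(x) ∩ Co(y) ≠ ∅. Moreover,

Reach(x) ⊆ Left(x) := {s : pre(s) is a suffix of x},

Co(y) ⊆ Right(y) := {s : post(s) is a prefix of y}.

A *counterexample* for (A, B) is an element of L(A) ∖ L(B).

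## 4. Powers in a Shortest Counterexample

Throughout this section p is unbordered, x does not end in p, and y does not begin with p. In xpᵏy, the first letters of the k displayed copies of p are called *heads*. For a string automaton B put

D_B = {k ≥ 1 : xpᵏy ∈ L(B)}.

Let N = 3m + (m+1)^{m²+2m+2}.

**Lemma 3** Let B have at most m transitions.

(a) D_B is a union of at most N sets c + M, where c ∈ ℕ and M is a submonoid of ℕ.

(b) Suppose k ≥ 1 and xpᵏy has an accepting path in which no step reads more than ω heads. Then k ∈ c + ⟨g₁, …, g_r⟩ ⊆ D_B for some r ≤ N and some c, g₁, …, g_r between 1 and Nω.

**Proof** Take an accepting path for xpᵏy. Call the steps that read the first and the last letter of pᵏ the *opening* and *closing* steps.

*Case 1: the two steps coincide.* Then (b) holds with c = k and r = 0. For (a), we show that a given label u serves in this way for at most three values of k.

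We have u = x′pᵏy′, with x′ a suffix of x and y′ a prefix of y. So pᵏ is a maximal chain of adjacent occurrences of p in u. By (U1), different values of k give disjoint chains. Consider three of them, from left to right:

u = u₀ p^{k₁} u₁ p^{k₂} u₂ p^{k₃} u₃.

Put z = u₁p^{k₂}u₂. Both u₁ and z are suffixes of x, so z = z′u₁ with |z′| = |u₂p^{k₂}|. Both u₂p^{k₃} and z′u₁p^{k₃} are prefixes of y. If k₃ > k₂, comparing them shows that u₁p begins with p. This is impossible, since u₁p is a prefix of y.

Hence k₃ < k₂, and symmetrically k₁ < k₂. Among four chains, the second and third would each be longer than the other. So Case 1 contributes at most 3m singletons to D_B.

*Case 2: the two steps differ.* The opening step reads x′pⁱp′, where x′ is a suffix of x and p′ is a proper prefix of p. If i = 0, it reads one head. If i ≥ 1, the label determines p′ by (U1), and then determines i because x′ does not end in p. So the number of heads read by the opening step has at most m + 1 possible values. The symmetric argument applies to the closing step.

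Call a step strictly between these two an *anchor* if it reads a head. Splitting its label before a head gives αβ, with α a suffix and β a prefix of a power of p. Given two such splittings αβ = α′β′ with |α| ≤ |α′|, (U2) gives α⁻¹α′ ∈ p*.

Thus the transition e of an anchor determines the offset within p at which the anchor starts. It also determines the number ω(e) of heads read. Let p_e be the conjugate of p that starts at this offset.

Let Z be the set of transitions used by anchors. Let M_Z be generated by the numbers g such that, for some e ∈ Z, a closed path at the source of e reads (p_e)^g. Inserting that closed path before an anchor of e increases the exponent of p by g.

Protect one anchor for each e ∈ Z. If m + 1 consecutive anchors are unprotected, two of them use the same transition. Delete the part of the path from the start of the first to the start of the second. This decreases the exponent by an element of M_Z that is a sum of at most m numbers ω(e).

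Repeat until no such deletion is possible. At most m(m+2) anchors remain, and they still use all of Z. If c is the remaining exponent, then k ∈ c + M_Z ⊆ D_B.

The pair (c, Z) is determined by the remaining sequence of anchor transitions and by the head counts of the opening and closing steps. There are at most (m+1)^{m(m+2)+2} possibilities, which proves (a).

For (b), we have c ≤ (m² + 2m + 2)ω. Take the deleted amounts as generators. They have at most (m+1)^m distinct values, each at most mω. ∎

**Lemma 4** Let D be a union of at most N sets c_j + M_j, with each M_j a submonoid of ℕ. Let P = c + ⟨g₁, …, g_r⟩ with all g_l ≥ 1, and put

T = c + (N+1)2^N(g₁ + … + g_r).

If P ⊄ D, then P ∖ D has an element that is at most T² + T.

**Proof** The case r = 0 is clear. Let r ≥ 1 and suppose that D contains all elements of P up to T² + T. For i ∈ ℤʳ put φ(i) = c + Σ i_l g_l.

The N + 1 boxes {a2^N, …, (a+1)2^N − 1}ʳ, for 0 ≤ a ≤ N, have pairwise disjoint images under φ. All these images lie in P ∩ [0, T]. Choose a box whose image I contains no c_j.

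Let G_j = {v − c_j : v ∈ I ∩ (c_j + M_j)}, and discard the indices j for which this set is empty. For the others, G_j ⊆ {1, …, T} and c_j < T. The sets

P_j = {i ∈ ℤʳ : φ(i) ≡ c_j (mod gcd G_j)}

cover the box. On any line parallel to an axis, each P_j is empty or is a residue class. Applying (F4) to one coordinate after another shows that the P_j cover ℤʳ.

So every v ∈ P is congruent to some c_j modulo gcd G_j. If v > T² + T, then (F5) gives v − c_j ∈ M_j. Hence P ⊆ D. ∎

**Lemma 5 (Powers)** There is a computable integer E = E(m) ≥ 1 with the following property. Let A and B have at most m transitions, and let xpᵏy be a shortest counterexample for (A, B), with k ≥ 1. If an accepting path of A for this string reads at most ω heads in each step, then k ≤ Eω².

**Proof** Apply Lemma 3(b) to A, obtaining P with k ∈ P ⊆ D_A. By minimality, k is the least element of P ∖ D_B. Lemma 3(a) allows us to apply Lemma 4 with D = D_B and T ≤ (N + (N+1)2^N N²)ω. ∎

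## 5. The Length of a Shortest Counterexample

We would like to shorten a counterexample by deleting the part between two visits of A to the same point. The difficulty is that the deletion may create a new occurrence of a label of B across the seam. We first show that few positions can be pairwise obstructed in this way, provided that no seam lies in the middle of a high power.

A pair of strings (x, y) is *t-deep* if, for some nonempty v, x ends in vᵗ and y begins with vᵗ. We may always take v primitive. A point s is t-deep if (pre(s), post(s)) is.

The rank argument below is of the kind used for skew set-pair inequalities [Alon, 1985; Blokhuis, 1990].

**Lemma 6 (Seams)** Let B have at most m transitions, let t ≥ 1, and let w = x₁y₁ = … = x_h y_h be a nonempty string outside L(B). Suppose that for all i < j, x_i y_j ∈ L(B) and (x_i, y_j) is not t-deep. Then h ≤ (β+2)^{2α}, where

α = mt + 3m + 2 and β = 2m + 2 + mt(⌈log |w|⌉ + 1).

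**Proof** Fix a string x, a transition, and a real number a > 0. Let s₁, …, s_l be the points of Left(x) on this transition with a < |pre(s_i)| ≤ 2a, in increasing order. We claim that all but the last t are t-deep.

Put z = pre(s_l) and π = per(z). Each pre(s_i) is both a prefix and a suffix of z, and is longer than |z|/2. So for i < l the number |z| − |pre(s_i)| is a period of z below |z|/2. By (F1) it is a multiple of π, and hence it is at least (l − i)π. If i ≤ l − t, then z extends at least tπ letters on each side of s_i. This proves the claim. The symmetric claim holds for Right(y).

Partition the points that are not t-deep into X₁, those with |pre(s)| > |post(s)|, and X₂, the rest. Taking a to be half the length of each label, and allowing for states and midpoints, gives

|Reach(x_i) ∩ X₁| ≤ α and |Co(y_i) ∩ X₂| ≤ α.

Taking a = 1/2, 1, 2, 4, … shows that each of Reach(x_i) and Co(y_i) has at most β points in X₁ ∪ X₂.

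Identify the points with distinct rational numbers. For κ = 1, 2 define an h × h matrix by

M_κ(i, j) = ∏ (s − s′), over s ∈ Reach(x_i) ∩ X_κ and s′ ∈ Co(y_j) ∩ X_κ.

Let M be the entrywise product of M₁ and M₂. Its diagonal entries are nonzero because w ∉ L(B). For i < j, the sets Reach(x_i) and Co(y_j) share a point. That point is not t-deep, since (x_i, y_j) is not. So M(i, j) = 0, and M has rank h.

Let Q_j be the monic polynomial with root set Co(y_j) ∩ X₁. Its degree is at most β, and M₁(i, j) is the product of Q_j(s) over s ∈ Reach(x_i) ∩ X₁. This is a polynomial of degree at most α in the β + 1 coefficients of Q_j, and that polynomial depends only on i. Counting monomials gives rank M₁ ≤ (β+2)^α.

The same bound holds for M₂, with rows and columns exchanged. The rank of an entrywise product is at most the product of the ranks. ∎

**Theorem 7** There is a computable C = C(m) with the following property. Let A and B be string automata with at most m transitions each, and let n = |A|. If L(A) ⊄ L(B), there is a counterexample of length at most

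W(n) = Cn²(log n)^C.

**Proof** Let w be a shortest counterexample. We may assume |w| ≥ 2. Fix an accepting path of A for w, and call a position a *joint* if a step begins or ends there. Put t = 9E + 2.

*Step 1: runs are short.* A *run* is a closed interval of positions whose factor z satisfies |z| ≥ t·per(z) and cannot be extended on either side with period per(z). Every occurrence of vᵗ with v primitive lies in a run of period |v|.

The *root* p of a run is the least conjugate of its prefix of length per(z). By (F2), p is unbordered. The run reads p″pᵏp′, with p″ a proper suffix and p′ a proper prefix of p. Here k ≥ t − 1 > 9E, and pᵏ is neither preceded nor followed by p in w.

Let ω be the largest number of heads of pᵏ read by one step. Lemma 5 gives k ≤ Eω², so ω ≥ 4. Thus some step reads p³ inside the run. It follows that |p| < n and ω ≤ 2n/|p|. The length of the run is at most

3k|p| ≤ 12En² =: Λ.

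*Step 2: exposed runs have few roots.* A run is *exposed* if it contains a joint. A step that reads part of an exposed run must begin or end in it. By Step 1, some label of A therefore has a prefix or suffix that is the cube of a conjugate of the root.

If v³ and v′³ are prefixes of one label, with v and v′ primitive and |v| < |v′|, then |v′| > 2|v| by (F1). The same holds for suffixes. So exposed runs have at most ρ := 2m log n different roots.

*Step 3: landmarks.* The *gate* of a run is the position just after the first full copy of its root. An exposed run is *dominant* if its gate lies in no exposed run of larger period. A *landmark* is either a joint that lies in no run, or the gate of a dominant run.

From a nondominant exposed run, move to an exposed run of larger period containing its gate. Repeating this reaches a dominant run, after visiting at most ρ runs. Every position is within n of a joint, so every position is within n + ρΛ of a landmark.

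Give each landmark a *type*. For a joint in no run, the type is a state occupied by the path there. For a dominant gate, it is the pair consisting of the root p and a point s occupied by the path there.

For a given p, each transition supplies at most three such points s:

- Suppose the step begins inside the run. Then pre(s) is a proper suffix of p², and one of post(s) and p² is a prefix of the other. For two such points on one transition, the string between them is both a proper suffix and a prefix of p². By (U2) it equals p. This gives at most two points.
- Suppose the step begins before the run. Then it ends inside the run. The run starts where the longest suffix of the label with period |p| starts, and s follows the first occurrence of p in that suffix. This gives one point.

Including states, there are at most 2m + 2 + ρ(5m + 2) types.

*Step 4: each type is rare.* Let w = xy = x′y′ be the factorizations at two landmarks of the same type, with |x| < |x′|. Then xy′ ∈ L(A). Since xy′ is shorter than w, it also belongs to L(B).

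We claim that (x, y′) is not t-deep. Suppose that x ends in vᵗ and y′ begins with vᵗ, with v primitive. Then the landmarks lie in runs, so they are dominant gates, say of type (p, s). In particular, x ends in p but not in p², and y′ begins with p.

If |v| < |p|, then v is a proper prefix and a suffix of p, which is impossible. If |v| = |p|, then v = p and x ends in p², which is also impossible.

So |v| > |p|. The run of period |v| containing the suffix vᵗ of x contains the first gate. By dominance it contains no joint. Hence vᵗ is a suffix of pre(s). The same argument at the second gate shows that vᵗ is a prefix of post(s).

The first gate is therefore the centre of an occurrence of v²ᵗ read within one step. The dominant run of this gate contains a joint, so it contains one of the two halves vᵗ. But that run has period |p|, whereas per(vᵗ) = |v| > |p|. This proves the claim.

Lemma 6 now bounds the number of landmarks of each type by (β+2)^{2α}. Together with Step 3, this gives

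|w| ≤ C₁ n²(log n)²(log |w|)^{2α},

where C₁ and α depend only on m. Since (log |w|)^{2α} ≤ C₂|w|^{1/2}, we obtain log |w| ≤ C₃ log n, with C₂ and C₃ computable from m. Substituting this back proves the theorem. ∎

## 6. Deciding Inclusion

Theorem 7 alone does not give an efficient test, since there are exponentially many short strings. We use a subset construction that stops only at positions where few points are relevant.

**Theorem 8** For string automata A and B with at most m transitions each, L(A) ⊆ L(B) is decidable in time f(m)(|A| + |B|)^{O(1)}. The function f is computable, and the exponent is absolute.

**Proof** Put n = |A| + |B|, and test λ directly. The sets Left, Right and Reach below refer to B. In a string xy, call the position |x| *clean* if no transition of B has two points in Left(x) ∩ Right(y). At a clean position, this intersection has at most 3m + 2 elements. Both ends of any string are clean.

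Let z lie between consecutive clean positions of a shortest counterexample, and suppose |z| ≥ 2. The position in z supplied by (F3) is not clean. Take two points witnessing this, and let v be the part of the label between them. Then vv is centred at this position, so per(z) ≤ |v|.

This occurrence of vv shares at least min(|z|, |v|) ≥ per(z) letters with z. Hence z is a factor of a power of a factor of vv.

Let 𝒵 consist of the letters of A and all nonempty strings of length at most W(n) of this form, with v ranging over factors of labels of B. We can list 𝒵 in time f(m)n^{O(1)}. The clean positions split a shortest counterexample into members of 𝒵.

The set Left(x) equals Left(pre(s)) for a member s with longest pre(s). So Left has at most n values, and likewise Right. Also, Right(zy) is determined by z and G = Right(y); denote it by z·G. Write δ(R, z) for the set of points reached from R by reading z. A point that reaches Right(y) by reading z belongs to Right(zy). Therefore

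Reach(xz) ∩ Right(y) = δ(Reach(x) ∩ Right(zy), z) ∩ Right(y).  (1)

Build a graph on triples (q, G, R). Here q is a point of A, G is a value of Right, and R ⊆ F ∩ G for some value F of Left with |F ∩ G| ≤ 3m + 2. There are at most 2^{3m+2}n³ triples.

For z ∈ 𝒵, draw an arc labelled z from (q, G, R) to (q′, G′, R′) when:

- A can go from q to q′ reading z;
- G = z·G′;
- R′ = δ(R, z) ∩ G′.

A triple is a source if q is initial and R = Reach(λ). It is a sink if q is final, G = Right(λ), and R omits the final state of B.

The clean positions of a nonempty shortest counterexample give a path from a source to a sink, by (1).

Conversely, consider any such path. At each of its nodes, let x be the string already read and y the string still to be read. Backward induction gives G = Right(y). Forward induction with (1) then gives R = Reach(x) ∩ Right(y). So the whole string is accepted by A and rejected by B. Graph reachability therefore decides inclusion. ∎

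**Corollary 9** Consider regular expressions built from letters and λ by concatenation, union and star. For two expressions of length at most n, each with at most r unions and stars in total, inclusion and equivalence are decidable in time f(r)n^{O(1)}. For fixed r, inequivalent expressions differ on a string of length at most n^{2+o(1)}.

**Proof** Start with one transition labelled by the expression. Expand a concatenation in series and a union in parallel. Expand a star into a loop at a new state, entered and left on λ. Each union or star increases the number of transitions minus the number of states by one, so this difference ends at most r − 1.

Suppress inner states with just one incoming and one outgoing transition, concatenating the labels. The difference is unchanged, and every remaining inner state has degree at least three. Counting degrees leaves at most 3r + 1 transitions. Apply Theorems 7 and 8. ∎

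## 7. Learning Paradigm and Inference Algorithm

We use identification in polynomial time and data [de la Higuera, 1997], with positive samples from the range. The size of a finite set S of strings is ‖S‖ = Σ_{w∈S}(|w| + 1).

The function itself cannot in general be recovered, since exchanging the outputs of two parallel transitions preserves the range.

**Definition 10** Fix a structure. A *range learner* maps finite sets of strings to fillings of that structure. A finite subset CS of a range K is a *characteristic sample* of K if the learner returns a filling with range K on every finite S with CS ⊆ S ⊆ K.

Order fillings by size, breaking ties lexicographically.

```
Data:   a structure and a finite set S of output strings
Result: a filling of the structure

best ← none
for each filling B whose outputs are λ or factors of strings in S, in order:
    if S ⊆ L(B) and (best = none or L(B) ⊊ L(best)):
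        best ← B
return best, or the all-λ filling if best = none
```

**Algorithm 1:** Learning a range from outputs.

## 8. The Theoretical Learning Result

**Theorem 11** For a structure with m transitions, Algorithm 1 runs in time f(m)(‖S‖ + 1)^{2m+O(1)}. For fixed m, the range of any filling of size n has a characteristic sample of size at most n^{4m+2+o(1)}.

**Proof** There are at most (‖S‖ + 1)^{2m} candidates. Each requires membership tests and at most two applications of Theorem 8. This gives the time bound.

Let K be the target range, and let A be the first filling with range K. Then |A| ≤ n. Put W = W(n). A *partial filling* is read as the string automaton consisting of its filled transitions.

Build a tree of partial fillings whose root has no transition filled. A node B with K ⊆ L(B) is a leaf. At any other node, Theorem 7 supplies w_B ∈ K ∖ L(B) with |w_B| ≤ W. The children of B are obtained by filling one more transition with a possibly empty factor of w_B. The same W applies at every depth, because Theorem 7 does not depend on the lengths of the labels of B.

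Let CS contain all the strings w_B. For each transition, add the output of an accepting path of A through it; this output can be chosen of length at most 3n. The tree has depth at most m and branching at most m(W+1)². Hence

‖CS‖ ≤ (m+1)m^m(W+1)^{2m+1} + m(3n+1) = n^{4m+2+o(1)}.

We claim that every filling B′ accepting CS satisfies K ⊆ L(B′). Choose a deepest node B of the tree that B′ extends. If K ⊄ L(B), then B′ accepts w_B by a path using a transition not filled in B. The label of that transition is a factor of w_B. So B′ extends a child of B, a contradiction. Thus K ⊆ L(B) ⊆ L(B′).

Now let CS ⊆ S ⊆ K. The filling A is a candidate, and every candidate accepting S has a range containing K. Those preceding A have strictly larger ranges. The algorithm therefore selects A and never replaces it. ∎

## 9. Demonstrations

### 9.1. Almost quadratic counterexamples are needed

**Proposition 12** For every r ≥ 1 there is a structure with r + 7 transitions with the following property. For infinitely many n, it has two fillings of size at most n, with a one-letter output alphabet, whose ranges first differ at length Ω(n^{2−1/(r+1)}).

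**Proof** Let R ≥ 2, g = Rʳ + 2 and d = (R − 1)g + 1. After ⋊, the structure has two branches, each ending with ⋉. The markers output λ. The first branch has r parallel transitions followed by two loops. The second has one transition followed by one loop. Use distinct input letters.

In both fillings, give the parallel transitions outputs of lengths R⁰, …, R^{r−1}, and the two loops outputs of lengths g and g + d. This branch produces the lengths

D = ⋃_{0≤j<r} (Rʲ + ⟨g, g + d⟩).

In A, let the second branch produce the positive multiples of d. In B, let it produce only the length 1, which is already in D. Both fillings have size O(R^{r+1}).

For 1 ≤ i < g, the number di lies in Rʲ + ⟨g, g + d⟩ iff

di = Rʲ + ug + vd for some integers 0 ≤ v ≤ u.

Such an equation implies v < i and i − v ≡ Rʲ (mod g). This forces v = i − Rʲ, and then u = (R − 1)Rʲ. So it is solvable exactly when Rʲ ≤ i ≤ R^{j+1}.

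The first positive multiple of d outside D is therefore d(Rʳ + 1), which is Ω(R^{2r+1}). ∎

### 9.2. The degree of the data bound must grow

**Theorem 13** For every r ≥ 1 there is a structure with at most 36r transitions with the following property. For infinitely many n, it has a filling of size n, with a two-letter output alphabet, whose range requires Ω(n^{r/4}) strings in any characteristic sample. This holds for every range learner that has characteristic samples for all ranges of the structure, regardless of running time.

**Proof** Let s ≥ 1, h = s(s+3), g = h + s + 1 and b = hg. All intervals below consist of integers. Put

H = ⟨g, g+1⟩ ∪ [b, ∞).

For each of the s numbers F ∈ [b + h + 1, b + h + s], put

H_F = ⟨g, g+1⟩ ∪ (F − 1 − h + ⟨s+2, s+3⟩) ∪ [F + 1, ∞).

Recall that ⟨a, a+1⟩ is the union of the intervals [ja, ja + j] for j ≥ 0. The first part of H_F contains [b, b + h], and its next element is b + g > F. The second part starts at or above b and contains [F − 1 − s, F − 1]; its next element is F + 1. Since F − 1 − s < b + h, it follows that H_F = H ∖ {F}.

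Both H and H_F are unions of three sets of the form c + ⟨g′, g″⟩, with parameters O(s⁴). A *gadget* consists of three parallel branches, each with an entry transition, two loops and an exit transition. Letting the exits output #, we can fill its 12 transitions to produce {aᵏ# : k ∈ H} or {aᵏ# : k ∈ H_F}.

Take upper states q₀, …, q_{r−1} and lower states q′₁, …, q′_r. Join consecutive states in each row by a gadget. For 1 ≤ i ≤ r, add a *crossing* gadget from q_{i−1} to q′_i. Enter q₀ on ⋊ and leave q′_r on ⋉, with empty outputs. There are 12(3r − 2) + 2 transitions, and six input letters suffice for determinism.

Filling every gadget with H gives size n = Θ(s⁴) and the range

K = {a^{k₁}# ⋯ a^{k_r}# : k₁, …, k_r ∈ H}.

Now fill the i-th crossing gadget with H_{F_i} instead, for every i. Each accepting path crosses exactly once. The new range is therefore

K′ = K ∖ {a^{F₁}# ⋯ a^{F_r}#}.

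Suppose a characteristic sample of K omitted this string. Its union with a characteristic sample of K′ would be contained in both ranges. On that union the learner would have to return both K and K′, which is impossible. So the sample contains all sʳ = Ω(n^{r/4}) such strings. ∎

Both lower bounds also hold for onward fillings. Making a filling onward lengthens each label by at most the length of a shortest output from its target state. It therefore multiplies the size by O(m).

## 10. Conclusion

With a fixed number of transitions, two different ranges are separated by a string of almost quadratic length. They can also be compared in time whose polynomial degree is independent of the structure. Positive-data learning does not share this independence. One range can have n^{Ω(m)} rivals, each missing a different single string, and a characteristic sample must exclude them all.

The constants in our upper bounds grow very quickly with m, so we make no claim of practical efficiency. We leave open their true growth, whether the logarithmic factor in Theorem 7 can be removed, and the exact coefficient of m in the data exponent.
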